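# A NOTE ON THE NUMBER OF WEIGHT VECTORS NEEDED TO TUNE FIXED-SHARE BY LINEAR UPDATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bousquet [3] tunes the parameter of FIXED-SHARE over $T$ trials at an additional loss of at most $\frac12\ln T+\ln 2$, using $T$ weight vectors, and suggests that fewer may do. In this note we determine how many are needed, under the logarithmic loss, by deterministic algorithms whose updates are linear, with coefficients that may depend on the past in any way. With $m$ vectors and $n$ experts, the worst-case additional loss over the best fixed parameter is at least $Te^{-16\sqrt m}/C$ whenever $n,T\ge Ce^{16\sqrt m}$, for an absolute constant $C$. Conversely, if the work of computing the coefficients is not counted, $m\ge4$ vectors come within $16T2^{-\sqrt m}$ of Bousquet's guarantee for all parameters in $[0,1-1/n]$. So when $n$ is at least a fixed positive power of $T$, $\Theta(\log^2T)$ vectors are necessary and sufficient, whether the goal is an additional loss of $\frac12\ln T+1$ or merely $T^{0.99}$. For $n\ge16T^2$ we also show that matching Bousquet's bound against sequences of experts, up to a constant per shift, takes $\Theta(\log T)$ vectors.

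## 1. SETTING

We work in the shifting experts framework of [7, 3], with $n\ge2$ experts and $T\ge2$ trials. At trial $t$, expert $i$ has loss $L(t,i)\in[0,\infty]$. We write $\ell_t$ for the vector of likelihoods $\ell_t(i)=e^{-L(t,i)}$ and assume $\ell_t\neq0$. An algorithm $A$ chooses a probability vector $v_t$ as a deterministic function of $\ell_1,\dots,\ell_{t-1}$, and its loss is

$$L_A=-\sum_{t=1}^T\ln\langle v_t,\ell_t\rangle .$$

The loss of a sequence of experts $\boldsymbol e=e_1,\dots,e_T$ is $L_{\boldsymbol e}=\sum_tL(t,e_t)$. Multiplying $\ell_t$ by a positive number changes no difference of losses, so our constructions may use likelihoods larger than 1. Like those of [1], they also use likelihoods equal to 0.

Let $\mathbf 1$ be the all-ones vector and let $\circ$ denote the coordinatewise product. For $s\le t$ we define

$$c_{s,t}=\tfrac1n\,\ell_s\circ\cdots\circ\ell_t,\qquad c_{s,s-1}=\tfrac1n\mathbf 1,\qquad P_t(s)=\langle\mathbf 1,c_{s,t}\rangle .$$

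Thus $P_t(s)$ is the average likelihood of the experts on the segment $[s,t]$.

## 2. FIXED α

Let $L_\alpha$ be the loss of FIXED-SHARE [7] with parameter $\alpha$. Its Share Update mixes the posterior with the uniform vector, which receives the weight $\beta=\alpha n/(n-1)$. We consider $\beta\in[0,1]$, that is, $\alpha\le1-1/n$. A larger $\alpha$ gains at most $T/(n-1)$ over $\alpha=1-1/n$, because all its transition probabilities are at most $1/(n-1)$.

Let $Z_t(\beta)$ be the likelihood of FIXED-SHARE on the first $t$ trials, so that $Z_T(\beta)=e^{-L_\alpha}$. The unnormalized weights $w_t=Z_{t-1}v_t$ satisfy $w_{t+1}=(1-\beta)\,\ell_t\circ w_t+\beta Z_t\mathbf 1/n$. Unrolling this recursion gives

$$Z_T(\beta)=\mathbb E_\beta\prod_{\text{segments }[s,t]}P_t(s), \tag{1}$$

where the segments are obtained by cutting each of the $T-1$ gaps between trials independently with probability $\beta$.

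## 3. TUNING α

The *cost of tuning* of an algorithm is $L_A-\min_{\alpha\le1-1/n}L_\alpha$.

Let $\pi$ be the $(\frac12,\frac12)$-Dirichlet prior. The bound of [14], also used in [3, Theorem 3], states that for $0\le k\le T-1$,

$$\int\beta^k(1-\beta)^{T-1-k}\,d\pi(\beta)\ \ge\ \frac{1}{2\sqrt{T-1}}\,\max_{\beta\in[0,1]}\beta^k(1-\beta)^{T-1-k}. \tag{2}$$

Mixing over the parameter therefore costs at most $\frac12\ln(T-1)+\ln2$. Bousquet [3] computes such a mixture with one weight vector for each possible number of shifts; see also Volf and Willems [12]. Monteleoni and Jaakkola [9] and de Rooij and van Erven [11] obtain the cost $\frac12\ln T+O(1)$ from a grid of $O(\sqrt T)$ parameters. Cheaper schemes with weaker guarantees are studied in [6, 8]. All of these results are upper bounds.

For a lower bound we need to say what it means to use $m$ weight vectors.

**Assumption 1.** *There are real $n\times m$ matrices $W_t$ such that*

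$$W_1=\tfrac1n\mathbf 1a_1^\top,\qquad W_{t+1}=\operatorname{diag}(\ell_t)\,W_tM_t+\tfrac1n\mathbf 1a_{t+1}^\top,\qquad v_t=W_tb_t,$$

*where $a_t,b_t\in\mathbb R^m$ and $M_{t-1}\in\mathbb R^{m\times m}$ are arbitrary functions of $n$, $T$ and $\ell_1,\dots,\ell_{t-1}$.*

We then say that the algorithm *uses $m$ vectors*. Each stored vector undergoes the Loss Update, and the new vectors are linear combinations of the results and of the uniform vector. The coefficients may have any sign, and may be computed with unlimited time and side memory. A rescaling of $\ell_t$ is absorbed by $M_t$.

The algorithm of [3] uses $T$ vectors. Any weighting of $m$ copies of FIXED-SHARE uses $m$ vectors, even if their parameters are adjusted on-line. The assumption also allows vectors to be restarted, discarded, or merged by averaging as in the storage scheme of [4], to which [3] points as a possible remedy. It excludes randomization, share rates that depend on the expert, and stored vectors that skip the Loss Update.

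We denote by $R_m(n,T)$ the infimum, over algorithms that use $m$ vectors, of the worst-case cost of tuning.

**3.1. Losses for Linear Updates.** We first show that an adversary can move the numbers $P_t(s)$ in all but $m$ directions without any benefit to the algorithm.

A *block* is a run of $N$ consecutive trials, which we number $1,\dots,N$. It may follow any history. To open a block, choose an expert whose weight is at most $1/n$ and call it expert 1. Let $\ell_1$ equal $n$ on this expert and 0 elsewhere. Then $\operatorname{diag}(\ell_1)W_1=c_{1,1}a_1^\top$, where $a_1^\top$ now denotes $n$ times the first row of $W_1$. For $t\ge2$ it follows that

$$W_t=\sum_{s=1}^tc_{s,t-1}\,a_s^\top M_s\cdots M_{t-1}. \tag{3}$$

Let $U_t\subseteq\mathbb R^t$ be the column space of the $t\times m$ matrix whose row $s$ is $a_s^\top M_s\cdots M_{t-1}$. This space is known before $\ell_t$ is chosen, and it satisfies

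$$\dim U_t\le m,\qquad (f(1),\dots,f(\tau))\in U_\tau\quad\text{for all }f\in U_t\text{ and }\tau\le t. \tag{4}$$

**Proposition 1.** *Let Assumption 1 hold, and let $B\ge1$ and $n\ge16BN$. Set $z_1=0$. Suppose that at each trial $t\ge2$ of a block we choose $z_t\in\mathbb R^t$ orthogonal to $U_t$, with $\frac12\le1+z_t(s)\le B$ for all $s$. Then the likelihoods can be chosen trial by trial so that, for all $s\le t\le N$,*

$$P_t(s)=1+z_t(s),\qquad\prod_{r=s}^t\ell_r(s)\ge\frac n2P_t(s),\qquad\langle v_t,\ell_t\rangle\le1 .$$

*Proof.* We take $\ell_t(i)=0$ for $i>t$. The other likelihoods will be positive, and we specify them through the products $\lambda_t(i)=\prod_{r=i}^t\ell_r(i)$. Only the experts $i\le s$ contribute to $P_t(s)$, so the first requirement reads

$$\lambda_t(s)=n\,(1+z_t(s))-\sum_{i<s}\frac{\lambda_t(i)}{\lambda_{s-1}(i)} .$$

Use this equation to define $\lambda_t(s)$ for $s=1,\dots,t$ in order. For $t=1$ it agrees with the opening of the block.

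We claim that $\frac n2(1+z_t(s))\le\lambda_t(s)\le n(1+z_t(s))$. If this holds for the numbers already defined, they all lie in $[n/4,nB]$. The sum then lies between 0 and $4BN\le n/4\le\frac n2(1+z_t(s))$. The claim follows by induction, and with it the first two assertions.

The third assertion holds for $t=1$ by the choice of expert 1. For $t\ge2$, (3) gives $v_t=\sum_sp(s)c_{s,t-1}$ for some $p\in U_t$. By (4), the first $t-1$ coordinates of $p$ form a vector orthogonal to $z_{t-1}$. Hence

$$1=\langle v_t,\mathbf 1\rangle=\sum_{s<t}p(s)(1+z_{t-1}(s))+p(t)=\sum_{s\le t}p(s).$$

Since $p$ is orthogonal to $z_t$, we get $\langle v_t,\ell_t\rangle=\sum_sp(s)(1+z_t(s))=1$. □

**3.2. Approximations.** We next give two estimates for geometric sequences. The first shows that a suitable mixture of them has a Hankel matrix that is far from rank $m$.

Measuring memory by Hankel rank is a classical idea; see [2] for a streaming version. Rates of the form $e^{-c\sqrt m}$ go back to Newman [10] for rational approximation and to Widom [13] for Hankel matrices, and they give the $O(\log^2T)$ buffers used for private counting in [5]. Those works concern a prescribed function or linear map. Our algorithm need not approximate anything, and its coefficients see the data. Proposition 1 is what lets us apply such estimates nonetheless.

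For $j=0,\dots,m$ let $x_j=\tanh(j/\sqrt m)$ and $\beta_j=1-x_j$. Notice that

$$\beta_j\ge\frac{1-x_j}{1+x_j}=e^{-2j/\sqrt m}\ge e^{-2\sqrt m}. \tag{5}$$

With the convention $0^0=1$, define

$$h(u)=\frac1{m+1}\sum_{j=0}^m\beta_j^2x_j^u,\qquad D=\left\lceil4\sqrt m\,e^{2\sqrt m}\right\rceil,\qquad\sigma=\frac{e^{-(2+\pi^2/2)\sqrt m}}{2(m+1)^2}.$$

**Proposition 2.** *The matrix $H=(h(p+q))_{0\le p,q<D}$ is at Frobenius distance at least $\sigma$ from every matrix of rank at most $m$.*

*Proof.* Consider the infinite unit vectors $\sqrt{1-x_j^2}\,(x_j^u)_{u\ge0}$. Their Gram matrix $G$ has entries $\sqrt{(1-x_i^2)(1-x_j^2)}/(1-x_ix_j)$. Cauchy's determinant formula gives

$$\det G=\prod_{i<j}\Big(\frac{x_j-x_i}{1-x_ix_j}\Big)^2=\prod_{i<j}\tanh^2\frac{j-i}{\sqrt m},$$

and likewise for each principal submatrix. Since $\ln\coth$ is positive and decreasing,

$$(G^{-1})_{jj}=\prod_{i\ne j}\coth^2\frac{|i-j|}{\sqrt m}\le\exp\Big(4\sqrt m\int_0^\infty\ln\coth y\,dy\Big)=e^{\pi^2\sqrt m/2}.$$

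Taking the trace shows that the smallest eigenvalue of $G$ is at least $\mu=e^{-\pi^2\sqrt m/2}/(m+1)$.

Let $g_j$ consist of the first $D$ coordinates of the $j$th vector, and let $G'$ be the Gram matrix of the $g_j$. The matrix $G-G'$ is positive semidefinite. By (5) its trace is

$$\sum_jx_j^{2D}\le(m+1)e^{-8\sqrt m}\le\mu/2,$$

where we used $2(m+1)^2\le e^{3\sqrt m}$. So $G'$ has $m+1$ eigenvalues of size at least $\mu/2$, and hence so does $\sum_jg_jg_j^\top$. Finally,

$$H=\frac1{m+1}\sum_j\frac{1-x_j}{1+x_j}\,g_jg_j^\top\succeq\frac{e^{-2\sqrt m}}{m+1}\sum_jg_jg_j^\top .$$

Thus $H$ has $m+1$ eigenvalues of size at least $\sigma$, and the Eckart–Young theorem concludes the proof. □

The second estimate goes in the opposite direction. It uses the standard device of uniformization, which expands a slow geometric clock in terms of a faster one.

**Proposition 3.** *Let $J\ge1$ be an integer and let $m=J(J+1)$. There are a nonnegative $m\times m$ matrix $M$ and a nonnegative vector $g\in\mathbb R^m$ with the following property. For every $\beta\in[2^{-J},1]$ there are a probability distribution $q_\beta$ on $\{0,1,\dots\}$ and a nonnegative vector $a(\beta)$ such that, for all $u\ge0$,*

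$$q_\beta(u)\ge\frac{\beta(1-\beta)^u}{1+2^{1-J}},\qquad\sum_{u'\ge u}q_\beta(u')=a(\beta)^\top M^ug .$$

*Proof.* For $r\in\{1,\frac12,\dots,2^{1-J}\}$ let

$$\varphi_{r,j}(u)=\binom uj\Big(\frac r2\Big)^j(1-r)^{u-j},\qquad\psi_r=\sum_{j\ge J}\varphi_{r,j},$$

where $\varphi_{r,j}(u)=0$ unless $0\le j\le u$. For $j\ge0$ we have $\sum_u\varphi_{r,j}(u)=2^{-j}/r$. Pascal's rule gives

$$\begin{aligned}\varphi_{r,j}(u+1)&=(1-r)\,\varphi_{r,j}(u)+\tfrac r2\,\varphi_{r,j-1}(u),\\ \psi_r(u+1)&=(1-\tfrac r2)\,\psi_r(u)+\tfrac r2\,\varphi_{r,J-1}(u).\end{aligned}$$

Collect the $m$ functions $\varphi_{r,0},\dots,\varphi_{r,J-1},\psi_r$ in a vector $g(u)$, and let $g=g(0)$. Then $g(u)=M^ug$ for a nonnegative triangular matrix $M$ whose diagonal entries are less than 1.

Given $\beta$, take the largest $r$ with $r/2\le\beta\le r$ and put $\rho=2(r-\beta)/r\in[0,1]$. By the binomial theorem, $(1-\beta)^u=\sum_j\rho^j\varphi_{r,j}(u)$. The function $\kappa=\sum_{j<J}\rho^j\varphi_{r,j}+\psi_r$ therefore satisfies

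$$(1-\beta)^u\le\kappa(u)\le(1-\beta)^u+\psi_r(u),\qquad\sum_u\kappa(u)\le\frac{1+2^{1-J}}\beta .$$

Let $q_\beta$ be $\kappa$ divided by its sum. This gives the inequality. The identity holds because $q_\beta(u)$ is a nonnegative linear form in $g(u)$ and $\sum_{u'\ge u}g(u')=(I+M+M^2+\cdots)\,g(u)$. □

## 4. BOUNDS

We can now bound the cost of tuning from both sides. The lower bound is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge1$ and all $n,T\ge Ce^{16\sqrt m}$,*

$$R_m(n,T)\ \ge\ \frac TC\,e^{-16\sqrt m}.$$

*Proof.* Let $\gamma=\sigma^2/(8D)$ and $N=\lceil4\sqrt m/\gamma\rceil$, so that $N\ge4D$. Both $1/\gamma$ and $N$ are $O(m^5e^{(6+\pi^2)\sqrt m})$, and $6+\pi^2<16$. It is therefore enough to force a cost of $\gamma T/4$ when $n\ge24N$ and $T\ge N$.

Consider one block of $N$ trials. For $2\le t\le N-1$ let

$$\delta_t=\min_{f\in U_t}\ \sum_{s=2}^t|h(t-s)-f(s)|,$$

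and let $f_t$ attain the minimum. We have $\delta_t\le\sum_uh(u)\le1$. By the duality between the $\ell^1$ and $\ell^\infty$ norms, there is $y_t\in\mathbb R^t$ orthogonal to $U_t$ with

$$y_t(1)=0,\qquad\|y_t\|_\infty\le1,\qquad\sum_{s=2}^th(t-s)\,y_t(s)=\delta_t .$$

Apply Proposition 1 with $B=3/2$, $z_t=\delta_ty_t/2$ and $z_1=z_N=0$. The likelihood of the algorithm on the block is then at most 1.

We turn to FIXED-SHARE, run on the block alone. Segments that contain trial 1 or trial $N$ have $P_t(s)=1$. Any other segment $[s,t]$ occurs in (1) with probability $\beta^2(1-\beta)^{t-s}$. Jensen's inequality, followed by $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, gives

$$\begin{aligned}\frac1{m+1}\sum_{j=0}^m\ln Z_N(\beta_j)&\ge\sum_{t=2}^{N-1}\sum_{s=2}^th(t-s)\ln(1+z_t(s))\\&\ge\sum_{t=2}^{N-1}\Big(\frac{\delta_t^2}2-\frac{\delta_t^2}4\Big)=\frac14\sum_{t=2}^{N-1}\delta_t^2 .\end{aligned} \tag{6}$$

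The algorithm can make any single $\delta_t$ vanish, but it cannot keep $D$ consecutive ones small. Indeed, let $D+1\le\tau\le N-D$. By (4), the matrix $F=(f_{\tau+p}(\tau-q))_{0\le p,q<D}$ has rank at most $m$. Row $p$ of $H-F$ has Euclidean norm at most $\delta_{\tau+p}$. Proposition 2 thus gives

$$\sum_{t=\tau}^{\tau+D-1}\delta_t^2\ge\sigma^2 .$$

The values $\tau=D+1,2D+1,\dots$ give at least $N/D-2\ge N/(2D)$ disjoint windows. So the right side of (6) is at least $\gamma N$.

Now play $\lfloor T/N\rfloor$ such blocks, and take $\ell_t=\mathbf 1$ on the remaining trials. Then $L_A\ge0$. In (1), keep only the partitions that have a cut at every block boundary. By (5), each boundary costs at most $2\sqrt m\le\gamma N/2$ in the logarithm. Hence

$$\frac1{m+1}\sum_{j=0}^m\ln Z_T(\beta_j)\ge\Big\lfloor\frac TN\Big\rfloor\frac{\gamma N}2\ge\frac{\gamma T}4 .$$

For some $j$, the parameter $\alpha=\beta_j(n-1)/n$ therefore satisfies $L_A-L_\alpha\ge\gamma T/4$. □

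The next theorem shows that the exponent $\sqrt m$ is of the right order.

**Theorem 2.** *For all $n,T\ge2$ and every integer $J\ge1$,*

$$R_{J(J+1)}(n,T)\le\tfrac12\ln(T-1)+\ln2+4T\,2^{-J},$$

*and this bound is achieved with nonnegative coefficients. In particular, for $m\ge4$,*

$$R_m(n,T)\le\tfrac12\ln(T-1)+\ln2+16T\,2^{-\sqrt m}.$$

*Proof.* We use the Bayes rule with a prior on run lengths, as in [8]. Draw $\beta$ from the Dirichlet prior and let $\beta'=\max(\beta,2^{-J})$. Draw the lengths of successive segments independently, giving length $u+1$ the probability $q_{\beta'}(u)$ of Proposition 3. Assign an independent uniform expert to each segment.

Let $Y_s(\beta)$ be the expectation, given $\beta$, of $\prod_{r<s}\ell_r(e_r)$ times the indicator that a segment starts at $s$. It depends only on $\ell_1,\dots,\ell_{s-1}$. Set

$$a_s=\int Y_s(\beta)\,a(\beta')\,d\pi(\beta).$$

A segment that starts at $s$ reaches $t$ with probability $a(\beta')^\top M^{t-s}g$. Summing over the start of the current segment, we find that the unnormalized Bayes weights at trial $t$ are

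$$\sum_{s=1}^tc_{s,t-1}\,a_s^\top M^{t-s}g .$$

So Assumption 1 holds with $M_t=M$ and with $b_t$ a positive multiple of $g$.

Given $\beta$, a partition of $[1,T]$ with $k$ cuts has prior probability at least

$$\frac{\beta'^k(1-\beta')^{T-1-k}}{(1+2^{1-J})^{k+1}}\ge\Big(\frac{1-2^{-J}}{1+2^{1-J}}\Big)^T\beta^k(1-\beta)^{T-1-k}\ge e^{-4T2^{-J}}\beta^k(1-\beta)^{T-1-k}.$$

Integrate over $\beta$ using (2), multiply by the product of the $P_t(s)$ over the segments, and sum over partitions. By (1),

$$e^{-L_A}\ge\frac{e^{-4T2^{-J}}}{2\sqrt{T-1}}\,\max_{\beta\in[0,1]}Z_T(\beta).$$

This is the first bound. For the second, take $J=\lfloor\sqrt m\rfloor-1$. □

Theorem 2 counts vectors only, and we do not claim that its coefficients $a_s$ are cheap to compute. Its role is to show that the number of vectors required by Theorem 1 is of the right order.

**Corollary 1.** *Fix $\delta,\varepsilon\in(0,1)$, and let $T\to\infty$ with $n\ge T^\delta$. The least $m$ with $R_m(n,T)\le T^{1-\varepsilon}$ and the least $m$ with $R_m(n,T)\le\frac12\ln T+1$ are both $\Theta(\log^2T)$.*

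*Proof.* Theorem 2 with $J=\lceil\log_2T\rceil+4$ gives a cost of at most $\frac12\ln T+1$. Conversely, let $\theta=\frac12\min(\delta,\varepsilon)$. If $16\sqrt m\le\theta\ln T$ and $T$ is large, Theorem 1 applies and gives a cost of at least $T^{1-\theta}/C>T^{1-\varepsilon}$. □

The bounds in [3] are stated against a single sequence of experts, which is an easier benchmark than FIXED-SHARE itself. For a sequence with $k$ shifts let

$$\Phi(k)=\ln n+k\ln(n-1)+k\ln\frac{T-1}k+(T-k-1)\ln\frac{T-1}{T-k-1}.$$

Under the logarithmic loss, [3, Theorem 3] gives $L_A\le L_{\boldsymbol e}+\Phi(k)+\frac12\ln(T-1)+\ln2$. Our last theorem shows that, with many experts and few vectors, an extra loss of order $(\ln T)/m$ per shift is unavoidable.

**Theorem 3.** *There is an absolute constant $C'$ for which the following holds. Let $n\ge16T^2$ and $1\le m\le\frac1{16}\log_2T$. For every algorithm that uses $m$ vectors, there are losses and a sequence $\boldsymbol e$ of finite loss with $k\ge\sqrt T-1$ shifts such that*

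$$L_A\ \ge\ L_{\boldsymbol e}+\Phi(k)+k\Big(\frac{\ln T}{16m}-C'\Big).$$

*Conversely, some algorithm that uses $m$ vectors satisfies $L_A\le L_{\boldsymbol e}+\Phi(k)+\frac km\ln T+\ln m+2$ for all losses, all $k$ and all sequences with $k$ shifts.*

*Proof.* For the upper bound, take the Bayes mixture with uniform prior over the parameters $\alpha_j=(T-1)^{-j/m}$, $j=1,\dots,m$. If $k\ge1$, the largest $\alpha_j\le k/(T-1)$ is within a factor $T^{1/m}$ of $k/(T-1)$. It therefore gives $\boldsymbol e$ a prior probability of at least $e^{-\Phi(k)}T^{-k/m}$. If $k=0$, then $\alpha_m$ gives a prior probability of at least $e^{-2}/n$. The mixture adds $\ln m$ to the loss.

For the lower bound, let $K=2m$, $Q=\lfloor T^{1/(4m)}\rfloor\ge16$ and $\mathcal D=\{Q,Q^2,\dots,Q^K\}$. All the lengths in $\mathcal D$ are at most $\sqrt T$.

*The losses.* Apply Proposition 1 with $N=B=T$. Take $z_t=0$ for $t<Q$. For $t\ge Q$, choose $z_t$ among the vectors allowed by the proposition so as to maximize

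$$\frac1K\sum_{d\in\mathcal D,\ d\le t}\ln P_t(t-d+1).$$

Let $\xi\ge0$ be the gradient at the maximum. The constraints are linear, so the Karush–Kuhn–Tucker conditions give $\xi=f_t+\mu^+-\mu^-$ with $f_t\in U_t$. Here $\mu^+\ge0$ is supported where $P_t=T$, and $\mu^-\ge0$ where $P_t=\frac12$. Taking the inner product with $z_t$, we get

$$(T-1)\|\mu^+\|_1+\tfrac12\|\mu^-\|_1=\langle\xi,z_t\rangle\le1-\|\xi\|_1 .$$

It follows that $\|f_t\|_1\le\|\xi\|_1+2(1-\|\xi\|_1)\le2$. We set $f_t(s)=0$ for all integers $s,t$ where it has not been defined.

For $d\in\mathcal D$ and $d\le t\le T$, put $X(t,d)=d/P_t(t-d+1)$. If $X(t,d)>T^{-1/2}$, then $P_t(t-d+1)<T$, so $f_t\ge\xi$ at this coordinate. This means that

$$Kd\,f_t(t-d+1)\ge X(t,d). \tag{7}$$

*Few values of $X$ are large.* Let $\nu(x)$ be the number of pairs $(t,d)$ with $X(t,d)\ge x$, and let $y=Q^{-1/2}\in(T^{-1/2},\frac14]$. We claim that for all $x\ge y$ and all integers $q\ge1$,

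$$\frac{\nu(x)}{KT}\le\frac1{2q}+\frac{2(q-1)+44qy}x . \tag{8}$$

List each element of $\mathcal D$ exactly $q$ times, as $d_1,\dots,d_{qK}$. Draw independent offsets $o_i$ uniformly from $\{0,\dots,d_i-1\}$. For $\tau=1,\dots,T$ form the matrix

$$G^\tau_{ij}=K\sqrt{d_id_j}\ f_{\tau+o_i}(\tau+o_j-d_j+1).$$

By (4) its rank is at most $m$. Let $E^\tau$ be the sum of the absolute values of its off-diagonal entries.

Consider the indices $i$ such that $|G^\tau_{ii}|\ge x$ and the off-diagonal absolute sum in row $i$ is less than $x$. They define a strictly diagonally dominant, hence invertible, principal submatrix, so there are at most $m$ of them. Consequently at most $m+E^\tau/x$ diagonal entries have absolute value at least $x$. Summing over $\tau$ and using (7), we get

$$q\,\nu(x)\le mT+\frac1x\,\mathbb E\sum_\tau E^\tau . \tag{9}$$

To bound the expectation, let $S(w)=\sum_t|f_t(t-w+1)|$, so that $\sum_wS(w)\le2T$. For $i\ne j$ we have

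$$\sum_\tau|G^\tau_{ij}|\le K\sqrt{d_id_j}\,S(w_{ij}),\qquad w_{ij}=o_i+d_j-o_j .$$

Write $d\le d'$ for the two lengths $d_i,d_j$. The probability that $w_{ij}=w$ is at most $\min(w,d)/(dd')$, and it is zero unless $1\le w<2d'$.

Fix $w\ge1$ and let $d_0$ be the smallest element of $\mathcal D$ above $w/2$. If there is none, no pair contributes. Each contributing pair has $d=Q^pd_0$ and $d'=Q^rd_0$ with $p\in\mathbb Z$ and $r\ge0$, and

$$\sqrt{dd'}\,\Pr(w_{ij}=w)\le\frac{\min(w,d)}{\sqrt{dd'}}\le\min\big(1,\,2y^{|p|+r}\big).$$

There are $q(q-1)$ ordered pairs $i\ne j$ with $(p,r)=(0,0)$, and at most $2q^2$ for any other $(p,r)$. Moreover

$$\sum_{(p,r)\ne(0,0)}y^{|p|+r}=\frac{1+y}{(1-y)^2}-1\le\frac{16y}3 .$$

Hence $\mathbb E\sum_\tau E^\tau\le2TK\big(q(q-1)+22q^2y\big)$, and (9) gives (8).

Now use (8) with $q=1$ for $y\le x\le1$. For $x>1$ use it with $q=\lceil\sqrt x\,\rceil$, which makes its right side at most $25/\sqrt x$. This gives

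$$\int_y^\infty\nu(x)\,\frac{dx}x\le KT\big(\tfrac14\ln Q+94\big).$$

There are at least $K(T-\sqrt T)$ pairs $(t,d)$, and $\ln y=-\frac12\ln Q$. Therefore

$$\sum_{t,d}\ln X(t,d)\le K(T-\sqrt T)\ln y+\int_y^\infty\nu(x)\,\frac{dx}x\le KT\big(95-\tfrac14\ln Q\big).$$

*The sequence.* By averaging, there are $d\in\mathcal D$ and a residue class of $t$ modulo $d$ on which the sum of $\ln X(t,d)$ is at most $\frac Td(95-\frac14\ln Q)$. Cut after every trial $t<T$ in this class. The number $k$ of cuts satisfies $|k-T/d|\le1$, so $k\ge\sqrt T-1$.

Let $\boldsymbol e$ follow expert $s$ on the segment that starts at $s$. It has $k$ shifts. At least $k-1$ segments have length $d$, and these are exactly the segments in the sum above. The others, at most two, have $P_t(s)\ge\frac12$. Proposition 1 gives

$$L_A-L_{\boldsymbol e}\ge(k+1)\ln\frac n2-2\ln2+(k-1)\ln d+\frac Td\big(\tfrac14\ln Q-95\big).$$

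On the other hand,

$$\Phi(k)\le(k+1)\ln n+k\ln\frac{eT}k\le(k+1)\ln n+k\ln(2ed).$$

Thus $L_A-L_{\boldsymbol e}-\Phi(k)\ge\frac k4\ln Q-O(k+\ln T)$. Since $\ln T=O(k)$ and $\ln Q\ge\frac{\ln T}{4m}-\ln2$, the theorem follows. □

Under Assumption 1 and for $n\ge16T^2$, the two benchmarks therefore have different requirements. Matching the bound of [3] up to a constant per shift takes $\Theta(\log T)$ vectors, and a fixed geometric grid achieves this. Matching the actual loss of the best FIXED-SHARE, even up to $T^{0.99}$, takes $\Theta(\log^2T)$ vectors. We leave open the best constant in the exponent of Theorem 1 and the case of few experts.
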